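# Multiple Descriptions of Gaussian Mixtures: Suboptimality of the El Gamal–Cover Region and an All-Orders Converse at No Excess Marginal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-description coding under mean-squared error (MSE) for finite-variance sources in $\mathbb R^d$ with an additive Gaussian component. This class contains every nondegenerate finite Gaussian mixture model (GMM). By Ozarow's theorem, the El Gamal–Cover (EGC) region is exact for a scalar Gaussian source. We prove that it is strictly suboptimal for every non-Gaussian source in the class. The failure occurs at no excess marginal rate, where each description must attain the rate-distortion function (RDF) on its own. At all sufficiently small equal side distortions, EGC then permits only two independent uses of the optimal test channel. A suitable three-valued label, placed in both descriptions, lowers the central distortion at no cost in rate.

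We also prove a converse for all block codes with no excess marginal rate and small side distortions. It has the same form as the label-sampling inner bound, with a larger class of mixture components. When the source has finite moments of all orders, it shows that independent descriptions are optimal up to an error smaller than every power of the distortion. This determines the complete high-resolution expansion of the optimal central distortion. Its exact value for non-Gaussian sources remains open.

## I. Introduction

Signals modeled by GMMs, such as speech parameters, are often sent over packet networks that lose data. Multiple-description coding protects them by sending two messages. Either message yields a side reconstruction, and both together yield a better central reconstruction. Suppose that each message must be rate-distortion optimal by itself. How small can the central distortion be, and should the two messages have anything in common? This is the *no excess marginal rate* problem of Zhang and Berger [6].

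For Gaussian sources the answer is classical. El Gamal and Cover [2] gave a general inner bound, and Ozarow [3] proved it tight for a scalar Gaussian source under MSE. Wang and Viswanath [8] treated Gaussian vectors. When the Shannon lower bound (SLB) is tight at both side distortions, it is optimal to use the RDF-achieving test channels independently.

Less is known for other sources. Ahlswede [4] showed that EGC is tight when the *sum* rate has no excess. Zhang and Berger [5] showed that it is not tight for a binary source under Hamming distortion, by adding a layer common to both descriptions. Their bounds for that source at no excess marginal rate do not meet [6]. Their region is also the subject of the recent preprint [10]. For sources with a density, Zamir [7] showed that Gaussian-type bounds are asymptotically tight at high resolution, which fixes the leading term of the central distortion. The MSE converses in [3], [7], [8], and the more general bound in [9], use an auxiliary noisy copy of the source.

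Our starting point is the work of Wang and Gündüz [1]. Their Gibbs-relabeling method (GRM) samples the mixture label from its posterior, conveys it by channel simulation, and codes the resulting component. They show that this attains the RDF whenever every component meets its own SLB. With a single description, all such labels are equally good, including the trivial one. With two descriptions the choice matters, because a label placed in both changes their joint law and leaves each one optimal.

Our main result measures what this freedom is worth. Let

$$X=X_0+\sqrt\lambda\,N,\qquad \lambda>0,\qquad \mathbb E|X_0|^2<\infty,\tag{1}$$

where $N$ is a standard Gaussian vector independent of $X_0$. Let $f$ be the density of $X$, and let both side distortions equal $d\theta$ with $0<\theta<\lambda$. Write $D_0^\star$ for the optimal central distortion at no excess marginal rate, and $\mathcal D(f)$ for that of independent descriptions, which is also the EGC value. If $X$ is non-Gaussian and has finite moments of all orders, we prove

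$$0<\mathcal D(f)-D_0^\star\le C_m\theta^m\qquad\text{for every }m\ge1,\tag{2}$$

where $C_m$ depends only on $m$ and the source.

The contributions are the following.

- **EGC fails for every non-Gaussian source of the form (1).** A three-valued shared label improves on it at every common side distortion $d\theta<d\lambda$ (Theorem 1). Among scalar sources of this form, the EGC region is therefore exact if and only if the source is Gaussian.

- **A converse of label-sampling form.** For side distortions below $d\lambda$, every code with no excess marginal rate is bounded by the same functional as label sampling, over a larger class of components (Theorem 2). The proof tilts the source by the square root of a partition function of the two codebooks. It uses neither an auxiliary noisy source nor the entropy power inequality.

- **Optimality to all orders.** If all moments are finite, independent descriptions are optimal to all orders at high resolution, for equal or unequal side distortions (Theorem 3). For a non-Gaussian finite GMM, sharing the actual mixture label loses already at second order (Corollary 2).

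Section II states the problem. Section III develops label sampling for two descriptions and proves the strict improvement. Section IV proves the converse and its high-resolution consequences, and Section V concludes.

## II. Problem Formulation

### A. Source and Distortion Measure

Throughout, the source is i.i.d. in $\mathbb R^d$ and satisfies (1). Distortion is the squared Euclidean norm $|\cdot|^2$, and rates are in nats. A finite GMM with covariances $\Sigma_k\succ0$ satisfies (1) with $\lambda=\min_k\lambda_{\min}(\Sigma_k)$. We write $\|U\|_p=(\mathbb E|U|^p)^{1/p}$.

Let $\varphi_\theta$ be the density of $\mathcal N(0,\theta I)$, and put

$$\mathcal M_\theta=\{\kappa*\varphi_\theta:\ \kappa\text{ a nonzero finite positive measure}\}.$$

The function $\kappa*\varphi_\theta$ determines $\kappa$, by the Fourier transform. For $0<\theta<\lambda$ we have $f\in\mathcal M_\theta$, so the SLB is tight [11]:

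$$R(d\theta)=h(X)-\tfrac d2\log(2\pi e\theta).\tag{3}$$

For a GMM this is the fully active interval of [1].

Restricting $X_0$ to a ball of positive probability shows that, for each $\lambda'\in(0,\lambda)$ and some $c>0$,

$$f(x)\ge c\,e^{-|x|^2/(2\lambda')}.\tag{4}$$

Call a smooth function *tempered* if it and all its derivatives have polynomial growth. The score $s=\nabla\log f$ is tempered. Indeed, $\partial^\gamma f(x)/f(x)$ is the conditional mean of a polynomial in $x-X_0$. The conditional moments of $|x-X_0|$ grow polynomially in $x$, because

$$\mathbb E\big[e^{|x-X_0|^2/(2\lambda)}\,\big|\,X=x\big]=\varphi_\lambda(0)/f(x)\le Ce^{C|x|^2}.$$

Write $\mathbf J=\mathbb E[s(X)s(X)^{\mathsf T}]$ and $J=\operatorname{tr}\mathbf J$.

### B. Two-Description Codes

A code of length $n$ maps $X^n$ to indices $W_a\in\{1,\dots,M_a\}$, $a=1,2$. The decoders output $Y_a^n=y_a^n(W_a)$ and $Y_0^n=y_0^n(W_1,W_2)$. A tuple $(R_1,R_2,D_0,D_1,D_2)$ is *achievable* if some sequence of codes has

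$$\limsup\tfrac1n\log M_a\le R_a,\qquad \limsup\tfrac1n\mathbb E|X^n-Y_j^n|^2\le D_j$$

for $a=1,2$ and $j=0,1,2$.

Fix $\theta_1,\theta_2\in(0,\lambda)$. We call $D_0$ *achievable at no excess marginal rate* if it is achievable together with $D_a=d\theta_a$ and $R_a=R(d\theta_a)$. The infimum of such $D_0$ is $D_0^\star$.

The EGC region [2] is the closed convex hull of the tuples for which some joint law of $(X,Y_0,Y_1,Y_2)$ satisfies $\mathbb E|X-Y_j|^2\le D_j$ and

$$R_a\ge I(X;Y_a),\qquad R_1+R_2\ge I(X;Y_0,Y_1,Y_2)+I(Y_1;Y_2).\tag{5}$$

Define $D_0^{\rm EGC}$ as $D_0^\star$ was defined, with this region in place of the achievable one.

### C. Channel Simulation

We use the strong functional representation lemma [12] in the following form. Suppose that the encoder knows $(A,C)$, the decoder knows $C$, and $I=I(A;B\mid C)<\infty$. With common randomness independent of $(A,C)$, both can obtain the same exact sample $B\sim P_{B|A,C}$ from a prefix-free message of expected length at most $I+O(\log(I+2))$. On i.i.d. blocks, the cost per letter therefore tends to the single-letter conditional mutual information.

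## III. Label Sampling for Two Descriptions

We first evaluate independent descriptions and then add a shared label.

### A. Independent Descriptions

Set

$$\frac1\tau=\frac1{\theta_1}+\frac1{\theta_2},\qquad v=\tau\Big(\frac{y_1}{\theta_1}+\frac{y_2}{\theta_2}\Big).\tag{6}$$

Completing the square gives

$$\varphi_{\theta_1}(x-y_1)\,\varphi_{\theta_2}(x-y_2)=\varphi_{\theta_1+\theta_2}(y_1-y_2)\,\varphi_\tau(x-v).\tag{7}$$

Call a probability density $g$ *admissible* if $g^2=\kappa*\varphi_\tau\in\mathcal M_\tau$. In that case

$$\mu_g(dx,dv)=\frac{\varphi_\tau(x-v)}{g(x)}\,dx\,\kappa(dv)\tag{8}$$

is a probability law with $x$-marginal $g$. Let $\mathcal D(g)$ be the minimum MSE in estimating $X$ from $V$ under $\mu_g$.

Suppose now that $g=\nu_1*\varphi_{\theta_1}=\nu_2*\varphi_{\theta_2}$. Using the two SLB-achieving test channels independently, given $X\sim g$, produces the joint law

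$$\frac{\varphi_{\theta_1}(x-y_1)\,\varphi_{\theta_2}(x-y_2)}{g(x)}\,dx\,\nu_1(dy_1)\,\nu_2(dy_2).\tag{9}$$

By (7), $g$ is admissible, $(X,V)\sim\mu_g$, and the posterior of $X$ depends on $(Y_1,Y_2)$ only through $V$. The central distortion is thus $\mathcal D(g)$. If such a $g$ is Gaussian with covariance $\Sigma$, then (8) gives

$$\mathcal D(g)=\operatorname{tr}(\tau^{-1}I-\Sigma^{-1})^{-1}.\tag{10}$$

For a GMM, the law (9) with $g=f$ results from applying the GRM test channel twice, with independently sampled labels.

**Proposition 1 (EGC at no excess marginal rate).** $D_0^{\rm EGC}=\mathcal D(f)$.

*Proof.* See Appendix A. ∎

### B. Shared Labels

Let $f=\sum_kp_kf_k$ be a finite mixture of probability densities $f_k\in\mathcal M_{\theta_1}\cap\mathcal M_{\theta_2}$. The following scheme is the common layer of [5], realized by posterior sampling as in [1].

**Algorithm 1 (Shared label sampling).**

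1. Simulate $T^n$ from the product posterior $P(T=k\mid X=x)=p_kf_k(x)/f(x)$. Put the resulting message in both descriptions.
2. For $a=1,2$, with independent common randomness, simulate $Y_a^n$ given $(X^n,T^n)$. Letter $i$ uses the SLB-achieving test channel of $f_{T_i}$ at distortion $d\theta_a$. Append this message to description $a$.
3. Side decoder $a$ outputs $Y_a^n$. The central decoder outputs $\mathbb E[X_i\mid T_i,Y_{1,i},Y_{2,i}]$ for each $i$.

**Proposition 2 (Label-sampling bound).** $D_0^\star\le\sum_kp_k\mathcal D(f_k)$.

*Proof.* Given $(T,Y_a)$, the source has law $\mathcal N(Y_a,\theta_aI)$. Description $a$ therefore has distortion $d\theta_a$ and, by (3), asymptotic expected rate

$$I(X;T)+I(X;Y_a\mid T)=R(d\theta_a).$$

Given $T=k$, the joint law is (9) with $g=f_k$, which gives the stated central distortion.

It remains to obtain deterministic fixed-length codes. By Carathéodory's theorem, the vector of two expected lengths and three distortions is a convex combination of its values at no more than six realizations of the common randomness. Time-share these codes over many blocks. If either length per letter exceeds its mean by a fixed small amount, send a failure symbol in both descriptions and output zero. This event has vanishing probability. Its contribution to the distortions vanishes because $|X^n|^2/n$ is uniformly integrable. ∎

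### C. A Shared Label Helps Every Non-Gaussian Source

**Theorem 1 (Strict suboptimality of EGC).** Let $X$ satisfy (1) and be non-Gaussian, and let $\theta_1=\theta_2=\theta\in(0,\lambda)$. Then some three-valued label in Algorithm 1 gives central distortion less than $\mathcal D(f)$. In particular, $D_0^\star<D_0^{\rm EGC}$.

*Proof.* We use a label that modulates the reproduction density at a high frequency $\omega$. Its cost decays like $e^{-c|\omega|^2}$, while its gain is a Fourier coefficient of a weighted posterior variance. If the gain never wins, an analyticity constraint follows, and we show that only a Gaussian source satisfies it.

Here $\tau=\theta/2$ and $v=(y_1+y_2)/2$. Suppose that no three-valued label improves on $\mathcal D(f)$.

*Splitting a component.* For a positive integrable function $\eta$, let $p_\eta$ be the measure (9) with $\nu_1=\nu_2=\eta$ and $g=\eta*\varphi_\theta$. Let $\hat x_\eta(v)$ be the conditional mean of $x$ under $p_\eta$, and put

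$$\mathcal D[\eta]=\int|x-\hat x_\eta(v)|^2\,dp_\eta .$$

This functional is homogeneous of degree one. If $f=\nu*\varphi_\theta$, then $\mathcal D[\nu]=\mathcal D(f)$, and a decomposition $\nu=\sum_k\eta_k$ defines a label with central distortion $\sum_k\mathcal D[\eta_k]$.

For $|\xi|\le\frac12$, put $\bar\xi=((\eta\xi)*\varphi_\theta)/(\eta*\varphi_\theta)$. Direct calculation gives

$$\tfrac12\big(p_{\eta(1+\xi)}+p_{\eta(1-\xi)}\big)=(1+K_\xi)\,p_\eta,\qquad K_\xi=\frac{(\xi(y_1)-\bar\xi(x))(\xi(y_2)-\bar\xi(x))}{1-\bar\xi(x)^2}.$$

Using the decoder $\hat x_\eta$ for both halves, we obtain

$$\tfrac12\mathcal D[\eta(1+\xi)]+\tfrac12\mathcal D[\eta(1-\xi)]\le\mathcal D[\eta]+\int K_\xi\,|x-\hat x_\eta|^2\,dp_\eta .\tag{11}$$

Note that $|K_\xi|\le6\sup|\xi|^2$ and $|K_\xi-\xi(y_1)\xi(y_2)|\le C|\bar\xi(x)|$.

*The label.* Fix a real measurable $\zeta$ with $|\zeta|\le1$. For $|t|\le\frac12$, define $\nu_t=\nu(1+t\zeta)$, $f_t=\nu_t*\varphi_\theta$, and

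$$Z_t(v)=\int\frac{\varphi_\tau(x-v)}{f_t(x)}\,dx,\qquad G_t(v)=\min_{z}\int|x-z|^2\,\frac{\varphi_\tau(x-v)}{f_t(x)}\,dx.$$

By (4) with $\lambda'>\theta$, the function $Z_t$ is entire on $\mathbb C^d$ and $|Z_t(v)|\le Ce^{C|v|^2}$. On $\mathbb R^d$,

$$G_t=d\tau Z_t+\tau^2\Delta Z_t-\tau^2\,\frac{\nabla Z_t\cdot\nabla Z_t}{Z_t}.\tag{12}$$

Since $\nu$ is the density of $X_0+\sqrt{\lambda-\theta}\,N$, there are $c_0,\alpha>0$ with $\chi(y):=c_0e^{-\alpha|y|^2}\le\nu(y)/4$. For $\omega\in\mathbb R^d$ and a phase $\phi$, take

$$\xi(y)=\frac{\chi(y)\cos(\omega\cdot y+\phi)}{\nu_t(y)},\qquad \nu=\tfrac12\nu_{-t}+\tfrac14\nu_t(1+\xi)+\tfrac14\nu_t(1-\xi).\tag{13}$$

Then $|\xi|\le\frac12$. The positive constants $c,C,c_1$ below do not depend on $t,\omega,\phi$.

Apply (11) first to $\eta=\nu$ with the function $t\zeta$. This split costs at most $Ct^2$. Apply it next to $\eta=\nu_t$ with the function $\xi$. For each $x$, the product $\chi(y)\varphi_\theta(x-y)$ is a multiple of a Gaussian density in $y$ whose covariance does not depend on $x$. Hence $|\bar\xi|\le e^{-c|\omega|^2}$. Since $\mathcal D[\nu_t]\le\frac32\mathbb E|X|^2$, replacing $K_\xi$ by $\xi(y_1)\xi(y_2)$ changes the integral in (11) by at most $Ce^{-c|\omega|^2}$.

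Put $u=y_1-y_2$ and $H_t(v)=e^{-2\alpha|v|^2}G_t(v)$. By (7), the integral after this replacement equals

$$\frac{c_0^2}2\iint e^{-\alpha|u|^2/2}\varphi_{2\theta}(u)\,H_t(v)\,\big[\cos(\omega\cdot u)+\cos(2\omega\cdot v+2\phi)\big]\,du\,dv.$$

The case $\omega=0$, $\phi=0$ shows that $\int H_t\le C$. The first cosine thus contributes at most $Ce^{-c|\omega|^2}$. For a suitable $\phi$, the second contributes $-c_1|\widehat H_t(2\omega)|$, where the hat denotes the Fourier transform. The central distortion of (13) is therefore at most

$$\mathcal D(f)+Ct^2+Ce^{-c|\omega|^2}-\tfrac12c_1|\widehat H_t(2\omega)|.$$

By our supposition, after renaming constants,

$$|\widehat H_t(\omega)|\le C\big(t^2+e^{-c|\omega|^2}\big)\qquad\text{for all }\omega\text{ and }|t|\le\tfrac12.\tag{14}$$

*The first variation is entire.* Write $G_t=m_2-|m_1|^2/m_0$, where $m_0,m_1,m_2$ are the integrals of $1$, $x-\hat x_\nu(v)$ and $|x-\hat x_\nu(v)|^2$ against $\varphi_\tau(x-v)/f_t(x)$. The function $1/f_t$ and its first two $t$-derivatives are bounded by $C/f$. So $m_0,m_1,m_2$ and their first two $t$-derivatives are bounded by $CZ_0$, $C\sqrt{Z_0G_0}$ and $CG_0$, respectively. Also $m_0\ge\frac23Z_0$. It follows that

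$$|\partial_tG_t|+|\partial_t^2G_t|\le CG_0.$$

Let a dot denote $\partial_t$ at $t=0$. Then $\int|H_t-H_0-t\dot H|\le Ct^2$. Applying (14) at $t=0$ and at $t=\frac12e^{-c|\omega|^2/2}$ gives

$$|\widehat{\dot H}(\omega)|\le Ce^{-c|\omega|^2/2}.$$

By Fourier inversion, $\dot H$, and hence $\dot G$, extends to an entire function. Write $Z=Z_0$. The function

$$\dot Z(v)=-\int\frac{\varphi_\tau(x-v)}{f(x)^2}\,\big((\nu\zeta)*\varphi_\theta\big)(x)\,dx\tag{15}$$

is also entire. Differentiating (12), we conclude that for every $\zeta$ there is an entire function $E_\zeta$ with

$$2Z\,\nabla Z\cdot\nabla\dot Z-(\nabla Z\cdot\nabla Z)\,\dot Z=Z^2E_\zeta\qquad\text{on }\mathbb C^d,\tag{16}$$

where the dot product is bilinear.

*The function $Z$ has no zeros.* Fix $v_0\in\mathbb C^d$. We claim that the vectors $(\dot Z(v_0),\nabla\dot Z(v_0))$ span $\mathbb C^{d+1}$ as $\zeta$ varies. Otherwise, by (15), there is a nonzero complex affine function $\ell$ such that

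$$q(x)=\ell(x)\varphi_\tau(x-v_0)/f(x)^2$$

satisfies $\int\nu\zeta\,(q*\varphi_\theta)=0$ for all $\zeta$. The function $q$ is integrable, because $|\varphi_\tau(x-v_0)|\le Ce^{-|x|^2/\theta+C|x|}$ and $f^{-2}\le Ce^{|x|^2/\lambda'}$ with $\lambda'>\theta$. Since $\nu>0$, we get $q*\varphi_\theta=0$. Hence $q=0$, a contradiction.

Choose $d+1$ functions $\zeta$ whose vectors form a basis. The corresponding equations (16) are a linear system for $(2Z\nabla Z,\,-\nabla Z\cdot\nabla Z)$ whose matrix is holomorphic and invertible near $v_0$. Solving it gives $Z\nabla Z=Z^2B$ with $B$ holomorphic near $v_0$. Since $Z\not\equiv0$, we have $\nabla Z=ZB$ there. If $Z(v_0)=0$, this linear differential equation forces $Z$ to vanish on all short segments from $v_0$, and hence identically. Thus $Z(v_0)\ne0$.

*Conclusion.* We can now write $Z=e^Q$, with $Q$ entire and $\operatorname{Re}Q\le C(1+|v|^2)$. By the Borel–Carathéodory inequality, $Q$ is a polynomial of degree at most two. So the finite measure $e^{-|x|^2/(2\tau)}f(x)^{-1}dx$ has a quadratic log-Laplace transform, and is a multiple of a Gaussian law. Then $\log f$ is quadratic and $X$ is Gaussian, contrary to assumption.

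The last statement of the theorem follows from Propositions 1 and 2. ∎

## IV. A Converse and the High-Resolution Limit

We now bound how far any code can improve on independent descriptions. The side distortions may be unequal throughout this section.

### A. The Square-Root Converse

**Theorem 2 (Converse at no excess marginal rate).** Let $X$ satisfy (1), let $\theta_1,\theta_2\in(0,\lambda)$, and let $D_0$ be achievable at no excess marginal rate. Then there are random variables $(T,X,V)$, with $T$ in a Polish space, such that:

1. $X$ has density $f$;
2. given $T$, the pair $(X,V)$ has law $\mu_{f_T}$ for an admissible density $f_T$;
3. $\|X-V\|_p\le2\sqrt\tau\,\|N\|_p$ for all $p\ge1$;
4. $\mathbb E\,\mathcal D(f_T)\le D_0$.

*Proof.* We replace the law of the source and messages by a tilted law with the same single-letter statistics. We then condition on all source letters but one, as in the cavity method of statistical physics [13].

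*The limiting single-letter law.* Take a sequence of codes achieving $D_0$. Let $I$ be an independent uniform time index, and put

$$\varepsilon_a=\frac{\log M_a}n+\frac{\mathbb E|X_I-Y_{a,I}|^2}{2\theta_a}+\frac d2\log(2\pi\theta_a)-h(X).$$

By (3), $\limsup\varepsilon_a\le0$. Moreover,

$$\log M_a\ge nh(X)-h(X^n\mid W_a)\ge nh(X)-nh(X_I-Y_{a,I}).$$

So $\varepsilon_a$ is at least the relative entropy of the law of $X_I-Y_{a,I}$ from $\mathcal N(0,\theta_aI)$. Thus $\varepsilon:=\varepsilon_1+\varepsilon_2\to0$, and the side errors converge in law to these Gaussians.

Define $V_i=v_i(W)$ by (6), where $W=(W_1,W_2)$. The second moments are bounded, so along a subsequence $(X_I,V_I,Y_{0,I})$ converges in law to some $\pi$. Under $\pi$, we have $X\sim f$ and $\mathbb E|X-Y_0|^2\le D_0$. Item 3 follows by passing to a joint limit in

$$X_I-V_I=\sum_a\frac\tau{\theta_a}(X_I-Y_{a,I})$$

and using $\tau\le\theta_a$.

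Metrize weak convergence by $\sum_{j\ge1}2^{-j}|\int\chi_j\,d(\mu-\mu')|$, for suitable continuous functions $|\chi_j|\le1$. Let $\Psi(x^n,w)$ be the distance from $\pi$ to the empirical law of $(x_i,v_i(w),y_{0,i}(w))_{i\le n}$. Changing one $x_i$, with $w$ fixed, changes $n\Psi$ by at most $2$.

Concatenating copies of a code leaves $\varepsilon$ and its single-letter law unchanged. By the law of large numbers, we may therefore assume $\bar\Psi:=\mathbb E\Psi(X^n,W)\to0$.

*The tilted law.* For $\beta\ge0$, define

$$L_\beta(x^n,w)=\frac{e^{-\beta n\Psi(x^n,w)}}{M_1M_2}\prod_{i=1}^n\prod_{a=1}^2\varphi_{\theta_a}\big(x_i-y_{a,i}(w_a)\big),$$

$$S_\beta(x^n)=\sum_wL_\beta(x^n,w),\qquad F(\beta)=\log\int\sqrt{S_\beta(x^n)}\,dx^n.$$

The sum runs over all pairs of messages. By Hölder's inequality, $F$ is convex. The function $S_0$ is a product of two probability densities, so Cauchy–Schwarz gives $F(0)\le0$.

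For a lower bound, write the integral as an expectation under $f^{\otimes n}$, keep only the term $w=W(X^n)$, and apply Jensen's inequality:

$$F(\beta)\ge\tfrac12\mathbb E\log L_\beta(X^n,W)+nh(X)=-\tfrac n2(\varepsilon+\beta\bar\Psi).\tag{17}$$

Now consider the probability law

$$P(x^n,w)=e^{-F(\beta)}\,\frac{L_\beta(x^n,w)}{\sqrt{S_\beta(x^n)}}.$$

We have $F'(\beta)=-\frac n2\mathbb E_P\Psi$. Convexity gives $-\beta F'(\beta)\le F(0)-F(\beta)$, so by (17),

$$\mathbb E_P\Psi\le\varepsilon/\beta+\bar\Psi.$$

Choose positive $\beta\to0$ along the sequence of codes so that $\varepsilon/\beta\to0$. Then the law of $(X_I,V_I,Y_{0,I})$ under $P$ also converges to $\pi$.

*One letter given the others.* Let $\mathcal C$ be the set of probability laws on $\mathbb R^{3d}$ of the form

$$\frac{\varphi_\tau(x-v)}{g(x)}\,dx\,\kappa(dv,dy_0),\qquad g(x)^2=\int\varphi_\tau(x-v)\,\kappa(dv,dy_0),\tag{18}$$

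with $\kappa$ a nonzero finite positive measure.

Fix $i$ and all source letters except $x_i=x$. By (7) and the bounded differences of $n\Psi$, there are weights $c(w)>0$, independent of $x$, such that $L_\beta$ is within a factor $e^{\pm2\beta}$ of $c(w)\varphi_\tau(x-v_i(w))$. The conditional law of $(X_i,W)$ under $P$ is therefore within a factor $e^{\pm6\beta}$ of the probability law proportional to

$$\frac{c(w)\,\varphi_\tau(x-v_i(w))}{\big(\sum_{w'}c(w')\,\varphi_\tau(x-v_i(w'))\big)^{1/2}}.$$

The normalizing constant can be absorbed by rescaling $c$. The image of this law under $(x,w)\mapsto(x,v_i(w),y_{0,i}(w))$ then belongs to $\mathcal C$. Averaging over $i$ and the other letters shows that $\pi$ is a weak limit of mixtures of laws in $\mathcal C$.

By Lemma 4 in Appendix B, $\pi$ is itself such a mixture. Let $T$ be its mixing variable. Then (18) gives item 2. It also shows that $X$ and $Y_0$ are independent given $(V,T)$. Hence $\mathbb E|X-Y_0|^2\ge\mathbb E\,\mathcal D(f_T)$, which gives item 4. ∎

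**Remark 1 (Comparison of the two bounds).** Proposition 2 and Theorem 2 both minimize $\mathbb E\,\mathcal D(f_T)$ over decompositions $f=\mathbb Ef_T$. For equal side distortions, the inner bound uses finitely many components with $f_T\in\mathcal M_\theta$. The converse allows general mixtures with $f_T^2\in\mathcal M_{\theta/2}$.

### B. Score Identities and the Gaussian Case

For the rest of this section, apart from the second sentence of Corollary 1, assume that $X$ has finite moments of all orders. Let $(T,X,V)$ satisfy items 1–3 of Theorem 2. The independent scheme $\mu_f$, with constant $T$, is one such triple, and we write $\mathbb E_0$ for its expectations.

Constants are uniform over these triples and over $\theta_1,\theta_2$. The symbol $O(\tau^\infty)$ means $O(\tau^m)$ for every $m$ as $\tau\to0$. Define

$$r=f_T/f,\qquad\rho_\gamma=\partial^\gamma r/r,\qquad\sigma=\nabla r/r,\qquad\delta^2=\mathbb E|\sigma|^2,$$

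with functions evaluated at $X$ inside expectations. For a matrix field $\Phi(x,v)$, let

$$\mathcal L\Phi=\Phi\,(x-v+\tau s(x))-\tau\operatorname{div}_x\Phi,$$

where the divergence is taken row by row.

**Lemma 1 (Score identities).** For all $\gamma\ne0$, all $p\ge1$ and all tempered $\Phi$,

$$\|\rho_\gamma\|_p\le C_{\gamma,p}\,\tau^{-|\gamma|/2},\qquad\mathbb E[\rho_\gamma\mid X]=0,\tag{19}$$

$$\mathbb E|X-V|^2=d\tau+2\tau^2(J+\delta^2),\tag{20}$$

$$\mathbb E[\mathcal L\Phi\mid V,T]=-\tau\,\mathbb E[\Phi\sigma\mid V,T].\tag{21}$$

*Proof.* Let $\mathrm{He}_\gamma$ be the Hermite polynomials. Differentiating $f_T^2=\kappa_T*\varphi_\tau$ and using (8) gives

$$\frac{\partial^\gamma(f_T^2)}{f_T^2}(X)=\tau^{-|\gamma|/2}\,\mathbb E\Big[\mathrm{He}_\gamma\Big(\frac{V-X}{\sqrt\tau}\Big)\,\Big|\,X,T\Big].\tag{22}$$

By item 3, this has $L^p$ norm $O(\tau^{-|\gamma|/2})$. By the chain rule, $\rho_\gamma$ is a linear combination of products of such ratios and of ratios $\partial^\alpha f/f$, with total derivative order $|\gamma|$. Hölder's inequality gives the bound in (19).

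This bound justifies each integration by parts below, since $\int\partial_kU=0$ whenever $U$ and $\partial_kU$ are integrable.

The average of $r(x)$ over $T$ is $1$ for almost every $x$. For smooth compactly supported $\chi$, it follows that

$$\mathbb E[\chi\rho_\gamma]=\mathbb E\int\chi f\,\partial^\gamma r=(-1)^{|\gamma|}\int\partial^\gamma(\chi f)=0.$$

This completes (19).

The second-order case of (22) gives

$$\mathbb E|X-V|^2=d\tau+2\tau^2\,\mathbb E\big[\Delta f_T/f_T+|s+\sigma|^2\big].$$

The first term in the bracket has mean zero, and $\mathbb E[s\cdot\sigma]=0$. This proves (20).

Finally, given $(V,T)$, the density of $X$ has logarithmic gradient $-(x-V)/\tau-s-\sigma$. Integration by parts (Stein's identity) gives (21). ∎

**Corollary 1 (Characterization of the Gaussian source).** If $X$ is Gaussian, then $D_0^\star=\mathcal D(f)$. Hence, for any source satisfying (1) and any $\theta_1=\theta_2\in(0,\lambda)$, we have $D_0^\star=D_0^{\rm EGC}$ if and only if $X$ is Gaussian; and for $d=1$, the whole EGC region is exact if and only if $X$ is Gaussian.

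*Proof.* Put $U=(X-V)/\tau+s+\sigma$. Integration by parts gives $\mathbb E[(X-\mathbb E[X|V,T])U^{\mathsf T}]=I$ and

$$\mathbb E[UU^{\mathsf T}]=\tau^{-1}I+\mathbb E\nabla^2\log f_T=\tau^{-1}I-\mathbf J-\mathbb E[\sigma\sigma^{\mathsf T}].$$

By the Cramér–Rao inequality, $\mathbb E\,\mathcal D(f_T)\ge\operatorname{tr}(\tau^{-1}I-\mathbf J)^{-1}$. For a Gaussian source the right side is (10), so Theorem 2 recovers the known converse [3], [8] at this point. The remaining claims follow from Theorem 1 and, for the whole scalar Gaussian region, from [3]. ∎

### C. Optimality to All Orders

By (20), a label raises $\mathbb E|X-V|^2$ by $2\tau^2\delta^2$. We will show that a decoder who knows the label recovers only about half of this, and that the other effects of the label are smaller.

We use the following truncation bound. Suppose that $\|U\|_p=O(\tau^{-b})$ for every $p$, and that $\|U'\|_4$ is bounded by a power of $1/\tau$. Then for every $b'>b$,

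$$\|UU'\|_2\le\tau^{-b'}\|U'\|_2+O(\tau^\infty).\tag{23}$$

Indeed, the event $|U|>\tau^{-b'}$ has probability $O(\tau^\infty)$ by Markov's inequality, and Hölder's inequality applies on it.

**Lemma 2 (Higher derivatives of a label).** Let $A_j=\max_{|\gamma|=j}\|\rho_\gamma\|_2$. For each $j\ge1$,

$$\tau^jA_j\le2\tau\delta+O(\tau^\infty).$$

*Proof.* The argument is an interpolation of Landau–Kolmogorov type. Let $e$ be a unit multi-index. Integrating $\partial^e(f\,\partial^\gamma r\,\rho_{\gamma+e})$ over $x$ and averaging over $T$ gives

$$\mathbb E\rho_{\gamma+e}^2=-\mathbb E\big[\rho_\gamma\big(\rho_{\gamma+2e}+(s_e-\rho_e)\rho_{\gamma+e}\big)\big].$$

By (19) and (23), for $j\ge2$,

$$A_j^2\le A_{j-1}\big(A_{j+1}+\tau^{-2/3}A_j\big)+O(\tau^\infty).$$

In terms of $B_j=2^{j^2}\tau^{3j/4}A_j$, this reads

$$B_j^2\le\tfrac14B_{j-1}B_{j+1}+2^{2j-1}\tau^{1/12}B_{j-1}B_j+O(\tau^\infty).$$

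Fix $k\ge j$, and let $B=\max_{1\le l\le k}B_l$. If $\tau$ is small and the maximum is attained at some $1<l<k$, then $B^2\le\frac12B^2+O(\tau^\infty)$. In every case, therefore,

$$B\le B_1+B_k+O(\tau^\infty)\le2\tau^{3/4}\delta+O(\tau^{k/4}),$$

where we used (19) for $B_k$. Since $\tau^jA_j\le\tau^{1/4}B$ for $\tau\le1$, and $k$ is arbitrary, the lemma follows. ∎

**Lemma 3 (Effect of a label on smooth statistics).** For every tempered $\psi(x,v)$ and every $m\ge1$,

$$|\mathbb E\psi(X,V)-\mathbb E_0\psi(X,V)|\le C\tau^{7/4}\delta^2+O(\tau^m).$$

*Proof.* Expand $\psi(X,V)$ in its second argument about $X$, through order $2m-1$. By item 3, the remainder has expected modulus $O(\tau^m)$. Express each monomial in $V-X$ through Hermite polynomials and apply (22). This gives

$$\mathbb E\psi=\sum_{|\gamma|<2m}\tau^{|\gamma|}\,\mathbb E\Big[a_\gamma(X)\frac{\partial^\gamma(f^2r^2)}{f^2r^2}\Big]+O(\tau^m).\tag{24}$$

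Here each $a_\gamma$ is a polynomial in $\tau$ with tempered coefficients, determined by $\psi$ and $m$. The same formula holds for $\mathbb E_0\psi$ with $r\equiv1$.

By Leibniz's rule, the bracket in (24) is a sum of terms $a(X)\rho_\alpha\rho_{\alpha'}$, with $|\alpha|+|\alpha'|\le|\gamma|$ and $a$ polynomially bounded uniformly in $\tau$. There are three kinds of terms.

- Those with $\alpha=\alpha'=0$ reproduce the expansion of $\mathbb E_0\psi$.
- Those with exactly one nonzero index have mean zero, by (19).
- Those with both indices nonzero contribute, by (23), at most $\tau^{|\gamma|-1/4}A_{|\alpha|}A_{|\alpha'|}+O(\tau^\infty)$.

By Lemma 2, the last quantity is at most $C\tau^{7/4}\delta^2+O(\tau^\infty)$. ∎

**Theorem 3 (All-orders optimality of independent descriptions).** Let $X$ satisfy (1) and have finite moments of all orders. For every $m\ge1$ there is a constant $C_m$, depending only on $m$ and the source, such that for all $\theta_1,\theta_2\in(0,\lambda)$,

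$$0\le\mathcal D(f)-D_0^\star\le C_m\tau^m.$$

*Proof.* The first inequality is Proposition 2 with a constant label. For the second, it suffices to treat small $\tau$, since $\mathcal D(f)\le\mathbb E|X|^2$.

*A reference decoder.* Starting from $u_0(x,v)=s(x)$, define tempered fields by

$$\Phi_j(x,v)=\int_0^1(D_xu_j)\big(v+t(x-v),v\big)\,dt,\qquad u_{j+1}=\operatorname{div}_x\Phi_j-\Phi_js,$$

where $D_x$ is the Jacobian in $x$. These fields do not depend on $\tau$, and

$$u_j(x,v)=u_j(v,v)+\Phi_j\,(x-v)=u_j(v,v)+\mathcal L\Phi_j+\tau u_{j+1}.$$

Put $b(v)=\sum_{j<m}\tau^ju_j(v,v)$ and $\Phi=\sum_{j<m}\tau^j\Phi_j$. Iterating the last identity gives $s=b+\mathcal L\Phi+\tau^mu_m$. The decoder $\hat x(v)=v-\tau b(v)$ therefore satisfies

$$x-\hat x(v)=\mathcal L(I-\tau\Phi)-\tau^{m+1}u_m.$$

By (21) and (23),

$$\big\|\mathbb E[X-\hat x(V)\mid V,T]\big\|_2\le\tau\delta+\tau^2\|\Phi\sigma\|_2+O(\tau^{m+1})\le\tau\delta(1+\sqrt\tau)+O(\tau^{m+1}).$$

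By orthogonality of the conditional mean, for small $\tau$,

$$\mathbb E\,\mathcal D(f_T)\ge\mathbb E|X-\hat x(V)|^2-\tfrac32\tau^2\delta^2-O(\tau^m).\tag{25}$$

*Distortion of the reference decoder.* We have $|x-\hat x(v)|^2=|x-v|^2+\tau\psi(x,v)$, where

$$\psi=2(x-v)\cdot b(v)+\tau|b(v)|^2$$

is a polynomial in $\tau$ with tempered coefficients. Apply (20) under both $\mathbb E$ and $\mathbb E_0$, and apply Lemma 3 to each coefficient of $\psi$. This gives

$$\mathbb E|X-\hat x(V)|^2\ge\mathbb E_0|X-\hat x(V)|^2+2\tau^2\delta^2-C\tau^{11/4}\delta^2-O(\tau^m).\tag{26}$$

The first term on the right is at least $\mathcal D(f)$. Combining (25) and (26),

$$\mathbb E\,\mathcal D(f_T)\ge\mathcal D(f)+\big(\tfrac12-C\tau^{3/4}\big)\tau^2\delta^2-O(\tau^m).$$

The middle term is nonnegative for small $\tau$, and Theorem 2 completes the proof. ∎

Theorems 1 and 3 together give (2).

**Corollary 2 (High-resolution expansion and the cost of the mixture label).** Under the assumptions of Theorem 3,

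$$D_0^\star=d\tau+\tau^2J+\tau^2\,\mathbb E_0\big|s(X)-\mathbb E_0[s(X)\mid V]\big|^2+O(\tau^\infty),\tag{27}$$

and the third term is $O(\tau^3)$. For a finite GMM with mixture label $T$, sharing $T$ in Algorithm 1 gives central distortion

$$D_0^\star+\tau^2\,\mathbb E\big|\nabla_x\log P(T\mid X)\big|^2+O(\tau^3).$$

The coefficient of $\tau^2$ here is positive unless all components coincide.

*Proof.* Under $\mu_f$, identity (21) with $\Phi=I$ gives $\mathbb E_0[X-V\mid V]=-\tau\,\mathbb E_0[s\mid V]$. With (20), this yields

$$\mathcal D(f)=d\tau+2\tau^2J-\tau^2\,\mathbb E_0\big|\mathbb E_0[s\mid V]\big|^2.$$

Theorem 3 now gives (27). The expectation in (27) is at most $\mathbb E_0|s(X)-s(V)|^2=O(\tau)$.

By (10), the mixture label gives central distortion

$$\sum_kp_k\operatorname{tr}(\tau^{-1}I-\Sigma_k^{-1})^{-1}=d\tau+\tau^2\sum_kp_k\operatorname{tr}\Sigma_k^{-1}+O(\tau^3).$$

The last sum is $\mathbb E|s+\sigma|^2=J+\mathbb E|\sigma|^2$, with $\sigma=\nabla_x\log P(T\mid X)$. Finally, $\sigma$ vanishes only if every component equals $f$. ∎

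**Remark 2 (Computing the expansion).** Under $\mu_f$ we have $\delta=0$, so (25) shows that the reference decoder attains $\mathcal D(f)$ up to $O(\tau^m)$. Formula (24) with $r\equiv1$ then expands $D_0^\star$ in powers of $\tau$ to any order. Each coefficient is the expectation of a polynomial in the derivatives of $\log f$.

## V. Conclusion and Future Work

Posterior label sampling is free for one description of a GMM in the fully active interval, but it changes what two descriptions reveal together. At equal side distortions in that interval, a suitable shared label improves on the EGC region for every non-Gaussian GMM. The same holds for every non-Gaussian finite-variance source with a Gaussian component. When all moments are finite, no code without excess marginal rate improves on independent descriptions at any polynomial order. For GRM at high resolution, the design rule is to sample the mixture label separately for each description.

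The exact value of $D_0^\star$ for non-Gaussian sources is not determined here, and we do not know whether the two bounds of Remark 1 coincide. Theorem 1 covers only equal side distortions and gives no explicit lower bound on the improvement. It would also be useful to extend the square-root converse to positive excess marginal rate.

## Appendix A: Proof of Proposition 1

The law (9) with $g=f$ and $Y_0=\mathbb E[X\mid V]$ satisfies (5) at the rates $R(d\theta_a)$. Hence $D_0^{\rm EGC}\le\mathcal D(f)$.

For the reverse inequality, assign to each joint law with $X\sim f$ the excess

$$\Xi=I(X;Y_0,Y_1,Y_2)+I(Y_1;Y_2)+\sum_{a=1}^2\Big[\frac{\mathbb E|X-Y_a|^2}{2\theta_a}+\frac d2\log(2\pi\theta_a)-h(X)\Big].$$

This functional is weakly lower semicontinuous. By the chain rule,

$$\Xi=\sum_{a=1}^2\mathbb E\,D_{\rm KL}\big(P_{X|Y_a}\,\|\,\mathcal N(Y_a,\theta_aI)\big)+I(Y_1;Y_2\mid X)+I(X;Y_0\mid Y_1,Y_2)\ge0.$$

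Suppose that $\Xi=0$. By uniqueness of deconvolution, $(X,Y_1,Y_2)$ then has the law (9). Also, $Y_0$ is independent of $X$ given $(Y_1,Y_2)$. Thus $\mathbb E|X-Y_0|^2\ge\mathcal D(f)$.

Fix $\eta\in(0,\mathcal D(f))$. The laws with $\mathbb E|X-Y_0|^2\le\mathcal D(f)-\eta$ have $\Xi$ bounded below by a positive constant. Otherwise a sequence of them with $\Xi\to0$ would have bounded second moments, and a weak limit point would contradict the previous paragraph.

Now take convex combinations of tuples satisfying (5) that converge to a point with $R_a=R(d\theta_a)$ and $D_a=d\theta_a$. By (3), their average excess tends to zero. By Markov's inequality, the total weight of the laws with $\mathbb E|X-Y_0|^2\le\mathcal D(f)-\eta$ also tends to zero. The limit point therefore has $D_0\ge\mathcal D(f)-\eta$. Let $\eta\downarrow0$. ∎

## Appendix B: Limits of Mixtures

**Lemma 4 (Closure).** A probability law that is a weak limit of mixtures of laws in $\mathcal C$ is itself such a mixture.

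*Proof.* We first show that $\mathcal C$ is weakly closed. Let $\mu\in\mathcal C$ be given by $(\kappa,g)$ in (18), and let $|\kappa|$ be the total mass of $\kappa$. Since $\int g=1$,

$$|\kappa|=\int g^2\le\sup g\le\sqrt{|\kappa|\,\varphi_\tau(0)}.$$

Hence $g\le\varphi_\tau(0)$. Integrating the identity

$$g(x)\,\mu(dx,dv,dy_0)=\varphi_\tau(x-v)\,dx\,\kappa(dv,dy_0)\tag{28}$$

over $x$ shows that $\kappa$ is at most $\varphi_\tau(0)$ times the $(v,y_0)$-marginal of $\mu$.

Suppose that $\mu_k\in\mathcal C$ converges weakly to $\mu$. The measures $\kappa_k$ are then bounded and tight, so $\kappa_k\to\kappa$ weakly along a subsequence. The functions $g_k^2$ are uniformly Lipschitz and converge pointwise. Thus $g_k\to g$ locally uniformly, with $g$ defined from $\kappa$ by (18).

Testing against compactly supported continuous functions shows that (28) holds in the limit and that $\mu$ has $x$-marginal $g$. So $\kappa\ne0$, $g>0$ everywhere, and $\mu\in\mathcal C$. The same argument shows that $g$ depends continuously on $\mu$, which gives the measurability used in Section IV.

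Finally, let $\Lambda_k$ be probability measures on $\mathcal C$ whose barycenters converge to $\pi$. Given $\eta>0$, choose compact sets $K_j$ such that every barycenter puts mass at most $\eta4^{-j}$ outside $K_j$. By Markov's inequality, each $\Lambda_k$ gives mass at least $1-\eta$ to the weakly compact set

$$\{\mu\in\mathcal C:\ \mu(K_j^c)\le2^{-j}\text{ for all }j\ge1\}.$$

So $(\Lambda_k)$ is tight. Any limit point is a probability measure on $\mathcal C$ with barycenter $\pi$. ∎
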